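\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\bary}{Bary}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hr}{\mathcal{H}^r}
\newcommand{\Pb}{\mathcal{P}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\Lam}{\mathbf{\Lambda}}
\newcommand{\lsp}{\ell^{\mathrm{sp}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Large Learned Wasserstein Dictionaries Have Asymptotically Unique Sparse Codes on Rectifiable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
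\maketitle

\begin{abstract}
Wasserstein dictionary learning represents probability measures as barycenters of learned atoms. Mueller, Aeron, Murphy and Tasissa added a geometric regularizer meant to make the barycentric weights sparse and unique. We show that for a fixed dictionary it guarantees no sparsity: in every dimension $d\ge2$, the approximate Carath\'eodory theorem fails for Wasserstein barycenters. Our main result is that learning the dictionary removes this obstruction for low-dimensional data. Suppose that the data are drawn from a density on an $r$-dimensional Lipschitz family of measures, the regularization parameter is fixed and positive, the number $m$ of atoms tends to infinity, and the sample size grows faster than $m$. We find the optimal value to leading order, and the limiting distribution of the atoms of every asymptotically optimal solution. The codes of such a solution are unique and $(r+1)$-sparse up to a vanishing average $\ell^1$ error, and $r+1$ cannot be lowered. We assume no regularity of the individual measures and no general position of the atoms. For $r=2$ we compute the leading constant explicitly and prove that, near most data points, the atoms approach a triangular lattice.
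\end{abstract}

\section{Introduction}

Dictionary learning seeks a collection of atoms from which a large data set can be rebuilt. The representation is most useful when each data point needs only a few atoms, and when it is clear which ones. If the data are probability measures, a natural way to combine atoms is the Wasserstein barycenter. This leads to \emph{Wasserstein dictionary learning (WDL)} \citep{schmitz}.

Barycentric weights sum to one, so an $\ell^1$ penalty has no effect on them. \citet{mueller22} proposed instead to charge each weight by the squared distance from its atom to the data point. For a dictionary $\D=\{\D_j\}_{j=1}^m$, data $\{\mu_i\}_{i=1}^n$, codes $\Lam=\{\lam_i\}_{i=1}^n$ and $\rho>0$, their objective is, after division by $n$,
\begin{equation}\label{eq:obj}
\begin{gathered}
\F(\D,\Lam)=\frac1n\sum_{i=1}^n\ell(\mu_i;\D,\lam_i),\\
\ell(\mu;\D,\lam)=W_2^2\big(\mu,\bary(\D,\lam)\big)+\rho\sum_{j=1}^m\lambda_jW_2^2(\mu,\D_j).
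\end{gathered}
\end{equation}
They argued that minimizing $\F$ gives sparse codes, resolves their non-uniqueness, and produces atoms that resemble the data. They supported this with experiments, a reduction of exact coding to a linear program, and a theorem about two atoms on a geodesic. They also raised the possibility of solving \eqref{eq:obj} in closed form.

We know of no published sparsity theorem for \eqref{eq:obj} in Wasserstein space. There is one in Euclidean space \citep{mueller24}, but it does not transfer, for two reasons. Its bound is the ambient dimension plus one, which here is infinite. It also assumes that the atoms are in general position, and this cannot be assumed of the output of an optimization problem.

\textbf{Summary of Contributions:} We first show that the regularizer alone does not give sparsity. For $d\ge2$ there are dictionaries of smooth densities for which a dense code reconstructs a measure exactly, while codes with $o(m)$ nonzero entries do essentially no better than the nearest atom (Theorem~\ref{thm:fixed}).

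We then describe the global near-minimizers of \eqref{eq:obj} when $\rho$ is fixed, $m\to\infty$, and the data finely sample a density on an $r$-dimensional Lipschitz family (Theorem~\ref{thm:main}). In this regime all three of the expected properties hold asymptotically: the codes are $(r+1)$-sparse, they are unique, and almost all atoms lie on the data family up to an error smaller than their spacing. The atoms may be arbitrary measures, and general position of their local limits is part of the proof rather than a hypothesis. For $r=2$ the limiting problem has a closed-form solution, the triangular lattice, for every $\rho$ (Theorem~\ref{thm:hex}).

\textbf{Notations and Preliminaries:} We write $\Delta^m$ for the probability vectors in $\R^m$ and $\|\lam\|_0$ for the number of nonzero entries of $\lam$. The symbol $|\cdot|$ denotes Euclidean norm, Lebesgue measure or cardinality, and $\|X\|=(\E|X|^2)^{1/2}$ for a random vector $X$. The space $\Pb(\R^d)$ of probability measures with finite second moment carries the metric $W=W_2$. Its $r$-dimensional Hausdorff measure is $\Hr$, with the normalization that gives Lebesgue measure on $\R^r$. Barycenters need not be unique, so a \emph{code} means a weight vector together with a choice of barycenter. Our lower bounds hold for the best choice and our upper bounds for the worst. Throughout,
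\[
h=m^{-1/r},\qquad q=\frac1{1+\rho}.
\]

\section{Background and Related Work}

\textbf{Optimal Transport:} The distance $W(\mu,\nu)$ is the minimum of $\|X-X'\|$ over couplings $X\sim\mu$, $X'\sim\nu$. A barycenter $\bary(\D,\lam)$ minimizes $\nu\mapsto\sum_j\lambda_jW^2(\nu,\D_j)$. We use the following facts \citep{agueh}. Barycenters exist, and they are unique if the atoms are absolutely continuous. They are exactly the laws of
\begin{equation}\label{eq:mm}
Y=\sum_j\lambda_jX_j,\qquad\text{where the coupling $X_j\sim\D_j$ maximizes }\E|Y|^2,
\end{equation}
and $(Y,X_j)$ is then an optimal coupling whenever $\lambda_j>0$. Barycenters can be unstable near a pair of perpendicular two-point measures \citep{carlier}. Theorem~\ref{thm:fixed} is built on that example.

\textbf{Sparse Codes:} \citet{tasissa} studied the Euclidean form of the regularizer and linked it to Delaunay triangulations. \citet{mueller24} proved that for a fixed dictionary in general position in $\R^d$, optimal codes have at most $d+1$ nonzero entries. In Wasserstein space, \citet{do} give algorithms for sparse barycentric approximation, and \citet{mallery} prove generalization bounds for a linearized sparse model. The partition of space behind our Lemma~\ref{lem:kkt} is the mixed complex of \citet{edelsbrunner}.

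\textbf{Quantization:} Formally, $\rho=\infty$ in \eqref{eq:obj} is $K$-means. Its large-$m$ theory goes back to \citet{zador}; see \citet{graf}, and \citet{aydin} for rectifiable measures. In Euclidean space the limit $\rho\to0$ is the dual quantization of \citet{pages}. The exponents in Theorem~\ref{thm:main} are the ones familiar from these works. In the plane, the triangular lattice is known to be optimal at both extremes \citep{fejes,gruber,rajan,chen}, and we reduce every intermediate $\rho$ to those two cases. Our passage to a stationary point process follows the averaging method of \citet{sandier}. The idea that optimizers avoid ties has precedents for $K$-means \citep[Section~4]{graf} and for lattice coverings \citep{dutour}.

\section{Geometric Sparse Regularization with Fixed and Learned Dictionaries}

\textbf{Sparse Coding Can Fail for a Fixed Dictionary:} In a Hilbert space, sparse codes are always nearly optimal. Given $\lam$, draw $k$ atoms independently from $\lam$ and average them, as in Maurey's approximate Carath\'eodory theorem \citep{pisier}. In expectation the regularizer is unchanged, and the squared reconstruction error grows by $1/k$ times the variance of a draw. Hence some $k$-sparse code is optimal up to a factor $1+1/(\rho k)$. This covers $d=1$, through quantile functions. Nothing like it holds in higher dimensions.

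\begin{theorem}\label{thm:fixed}
Let $d\ge2$, $m\ge2$ and $\delta>0$. There are smooth densities $\D_1,\dots,\D_m$ supported in the ball of radius $2$, and a barycenter $\mu$ of them, such that $|W^2(\mu,\D_j)-1|\le\delta$ for all $j$ and
\[
W^2\big(\mu,\bary(\D,\lam)\big)\ge1-\frac{\|\lam\|_0}{m-1}-\delta\qquad\text{for all }\lam\in\Delta^m.
\]
\end{theorem}

In this example a dense code has loss at most $\rho(1+\delta)$, while every $k$-sparse code has loss at least $(1+\rho)(1-\delta)-k/(m-1)$. For $k=o(m)$ and $\delta\to0$ the ratio approaches $1+1/\rho$. This is the worst possible, because the nearest atom alone is always optimal up to that factor. The proof is in Appendix~\ref{app:fixed}.

\textbf{The Data Model:} We now optimize over all dictionaries $\D\in\Pb(\R^d)^m$, for any $d\ge1$, and let $m\to\infty$. The data, dictionaries and codes depend on $m$, which we omit from the notation. We make two assumptions.

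\textbf{A1:} $M=\varphi([0,1]^r)$ for a Lipschitz map $\varphi:[0,1]^r\to\Pb(\R^d)$, with $r\ge1$, and $P$ is a probability measure on $M$ with a density $f$ with respect to $\Hr$.

\textbf{A2:} The data lie in $M$. A random $\mu\sim P$ and a uniform index $i\in\{1,\dots,n\}$ can be coupled so that $W(\mu,\mu_i)/h\to0$ in probability.

Assumption \textbf{A1} holds for the law of $\varphi(\theta)$ when $\varphi$ is bi-Lipschitz and $\theta$ has a density. Examples include nondegenerate parametric families of deformed templates, of Gaussians, and of moving point clouds. It does not cover histograms on a fixed finite grid, among which there are no nonconstant Lipschitz curves. Assumption \textbf{A2} says that the sample resolves $P$ at the spacing of the atoms; Corollary~\ref{cor:iid} treats independent samples. Put
\[
I=\int_Mf^{r/(r+2)}\,d\Hr\in(0,\infty).
\]

The leading constant comes from a Euclidean problem. A \emph{configuration} is a nonempty, locally finite family $Z=(z_j)$ of points of $\R^r$, with repetitions allowed. For a probability vector $\lam$ on $Z$ with finite second moment, set
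\begin{equation}\label{eq:flat}
\Psi_x(\lam)=\Big|x-\sum_j\lambda_jz_j\Big|^2+\rho\sum_j\lambda_j|x-z_j|^2,\qquad e_Z(x)=\min_{\lam}\Psi_x(\lam).
\end{equation}

\begin{definition}
For a periodic set $\Gamma\subset\R^r$, let $\zeta(\Gamma)$ be its number of points per unit volume and $\bar e(\Gamma)$ the mean value of $e_\Gamma$. Define
\[
\gamma_r(\rho)=\inf_\Gamma\ \zeta(\Gamma)^{2/r}\,\bar e(\Gamma).
\]
A sequence $(\D,\Lam)$ is \emph{asymptotically optimal} if $\F(\D,\Lam)\le\inf\F+o(h^2)$.
\end{definition}

The product in this definition is invariant under dilations. Since $\rho\dist^2(x,Z)\le e_Z(x)\le(1+\rho)\dist^2(x,Z)$, a volume comparison gives $0<\gamma_r(\rho)<\infty$.

\textbf{Learning Makes the Codes Unique and Sparse:} The following is our main result.

\begin{theorem}\label{thm:main}
Assume \textbf{A1} and \textbf{A2}, fix $\rho>0$, and let $(\D,\Lam)$ be asymptotically optimal. As $m\to\infty$:
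\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item \textup{(Value)} $m^{2/r}\inf\F\to\gamma_r(\rho)\,I^{1+2/r}$.
\item \textup{(Atoms)} $\frac1m\sum_j\delta_{\D_j}$ converges weakly to $I^{-1}f^{r/(r+2)}\Hr|_M$. For every $\tau>0$, all but $o(m)$ atoms lie within $\tau h$ of $M$.
\item \textup{(Uniqueness)} If $(\D,\Lam')$ is also asymptotically optimal, then $\frac1n\sum_i\|\lam_i-\lam_i'\|_1\to0$.
\item \textup{(Sparsity)} There are weights $\Lam'$ with $\|\lam_i'\|_0\le r+1$ for all $i$ such that $(\D,\Lam')$ is asymptotically optimal, whichever barycenters are chosen. By \textup{(c)}, $\Lam$ is within $o(1)$ of $\Lam'$ in average $\ell^1$ distance.
\item \textup{(Sharpness)} If $\F$ is minimized over dictionaries and codes subject to $\|\lam_i\|_0\le r$ for all $i$, then $\liminf m^{2/r}\inf\F$ is strictly larger than the limit in \textup{(a)}.
\end{enumerate}
\end{theorem}

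By (a), asymptotic optimality is the same as optimality up to a factor $1+o(1)$. The upper bound in (a) uses only atoms in $M$, so the theorem also holds when atoms are restricted to any class containing $M$. Taking Dirac masses gives the Euclidean version. Positivity of $\rho$ matters. If $\rho=0$ and the data are translates of one measure in $r$ directions, then $r+1$ atoms reconstruct them exactly, and further atoms can make the codes dense and non-unique at no cost.

The proof has three parts. First, integrals of $r$ smooth test functions serve as coordinates on most of $M$. These coordinates are defined on all of $\Pb(\R^d)$ and are linear on barycenters up to second order, however unstable the barycenters are (Appendix~\ref{app:charts}). Second, the dictionary seen in these coordinates from a random data point converges along subsequences to a stationary point process, and optimality forces that process to minimize the Euclidean energy (Appendix~\ref{app:main}). Third, a minimizing process has no ties between codes. If it had, a random displacement of size $\eps$ would gain order $\eps$ by breaking the ties, at a cost of order $\eps^2$ (Appendix~\ref{app:flat}).

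The third part separates \eqref{eq:obj} from $K$-means. The lattices $D_4$ and $E_8$ are the best known quantizers in their dimensions, and they have Delaunay cells that are not simplices \citep{conway}. By Lemma~\ref{lem:stat}, applied to a uniformly shifted copy, neither attains $\gamma_r(\rho)$ for any $\rho>0$.

\textbf{A Closed-Form Solution for Two-Parameter Data:} By a triangular lattice we mean the vertex set of an edge-to-edge tiling of $\R^2$ by equilateral triangles, in any position.

\begin{theorem}\label{thm:hex}
For every $\rho>0$,
\[
\gamma_2(\rho)=\frac{\rho\,(5+5q-q^2)}{18\sqrt3}.
\]
Moreover, let $r=2$ in Theorem~\ref{thm:main} and fix $R>\tau>0$. For $\mu$ in a set of $P$-measure tending to one, there are a triangular lattice $\Gamma$ of density $f(\mu)^{1/2}/I$ and an injection $j\mapsto v_j$ from $\{j:W(\mu,\D_j)\le Rh\}$ into $\Gamma$ such that
\[
\big|W(\mu,\D_j)/h-|v_j|\big|\le\tau,\qquad\big|W(\D_j,\D_k)/h-|v_j-v_k|\big|\le\tau.
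\]
The image of the injection contains every point of $\Gamma$ of norm at most $R-\tau$.
\end{theorem}

The proof is in Appendix~\ref{app:hex}. Both theorems apply to random data.

\begin{corollary}\label{cor:iid}
Assume \textbf{A1}, let the $\mu_i$ be independent samples from $P$, and let $n/m\to\infty$. Then the conclusions of Theorems~\ref{thm:main} and~\ref{thm:hex} hold in probability.
\end{corollary}

\begin{proof}
Partition $M$ into $N=O(\eps_m^{-r}m)$ Borel cells of diameter at most $\eps_mh$, where $\eps_m\to0$ so slowly that $N/n\to0$. The expected $\ell^1$ distance between the empirical and true cell probabilities is at most $\sqrt{N/n}$. Every subsequence therefore has a further subsequence along which this distance tends to zero almost surely. Along it, a maximal coupling of the cells gives \textbf{A2}.
\end{proof}

\section{Conclusion}

For $d\ge2$ the geometric regularizer does not guarantee sparsity over a fixed dictionary, even approximately. When a large dictionary is learned from finely sampled $r$-dimensional Lipschitz data, the problem becomes Euclidean to leading order and the optimization itself removes ties. The codes are then asymptotically unique and use at most $r+1$ atoms.

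\textbf{Future Work:} Our results concern global near-minimizers and exact Wasserstein distances, and they come without rates. They do not cover the entropic, fixed-support algorithm of \citet{mueller22} or its local minima. Theorem~\ref{thm:main} does not say that the negligible weights of an exact minimizer are exactly zero. Finally, we have not determined $\gamma_r(\rho)$ for $r\ge3$.

\newpage
\appendix

\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

We work in a coordinate plane of $\R^d$ and index the atoms by $0,\dots,N$, where $N=m-1$. Take $\tau>0$ small, and put $\eps=\tau/N$ and $\eta=\tau\eps^2/(8N^2)$. For $1\le j,b\le N$, let $g_{jb}=1$ if $j\ne b$ and $g_{bb}=-N$. Let $\D_0$ be uniform on $\pm(0,1)$. For $j\ge1$, let $\D_j$ be uniform on the $2N$ points
\[
\pm(1+\eps b,\ \eta g_{jb}),\qquad b=1,\dots,N.
\]
Fix $\lam$ and put $t=1-\lambda_0$. Take a coupling as in \eqref{eq:mm} and write $Y=(Y_1,Y_2)$. If $t<\tau$, then $Y=\pm(0,1)+O(\tau)$, with an absolute implied constant. Suppose now that $t\ge\tau$.

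Let $x_j$ be the first coordinate of $X_j$. Choose $j_0\ge1$ with $\lambda_{j_0}\ge\tau/N$, and put $p=\sum_{j\ge1}\lambda_j\Pr(x_j\ne x_{j_0})$. Replace each $X_j$, $j\ge1$, by the point of $\D_j$ with first coordinate $x_{j_0}$. This gives another coupling. Since
\[
\E Y_1^2=t^2\,\E x_{j_0}^2-\sum_{1\le j<k}\lambda_j\lambda_k\E(x_j-x_k)^2,
\]
the replacement raises $\E Y_1^2$ by at least $\tau\eps^2p/N$. Since $|Y_2|\le1$, it changes $\E Y_2^2$ by at most $4\eta Np=\tau\eps^2p/(2N)$. Optimality forces $p=0$.

Thus there is a uniform pair $(s,b)\in\{\pm1\}\times\{1,\dots,N\}$ with $X_j=s(1+\eps b,\eta g_{jb})$ whenever $j\ge1$ and $\lambda_j>0$. Write $X_0=(0,\sigma)$ and $G_b=\sum_{j\ge1}\lambda_jg_{jb}$. Then
\[
\E|Y|^2=\text{const}+2\lambda_0\eta\,\E[\sigma sG_b].
\]
If $\lambda_0>0$, this is maximal exactly when $\sigma=s\operatorname{sign}G_b$ wherever $G_b\ne0$. If $\lambda_0=0$, then $\sigma$ does not affect $Y$.

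For the weights $\lambda_0=1/2$ and $\lambda_j=1/(2N)$, every $G_b$ is negative. The barycenter $\mu$ is therefore unique, and it is the law of $s(\frac12,-\frac12)+O(\tau)$. Hence $W^2(\mu,\D_j)=\frac12+O(\tau)$ for every $j$.

For general $\lam$, each $b$ with $\lambda_b=0$ has $G_b=t>0$, and then $Y=s(t,1-t)+O(\tau)$. So for every $t$, including $t<\tau$, we have $|Y_1+Y_2|\ge1-O(\tau)$ with probability at least $1-\|\lam\|_0/N$. On the support of $\mu$ the sum of the coordinates is $O(\tau)$. Therefore every barycenter $B$ with weights $\lam$ satisfies
\[
W^2(\mu,B)\ge\tfrac12\big(1-\|\lam\|_0/N\big)-O(\tau).
\]
Dilate by $\sqrt2$ and take $\tau$ small. This gives the stated bounds with $\delta/2$ in place of $\delta$.

Finally, convolve the atoms with a smooth bump in $\R^d$ whose width tends to zero. If the weights converge, then every limit point of the smoothed barycenters is a barycenter of the original atoms with the limiting weights, by continuity of $W$. In particular, the smoothed barycenter with the weights defining $\mu$ tends to $\mu$. The sets $\{\lam:\|\lam\|_0\le k\}$ are compact, and so is the set of probability measures on a closed ball. Hence the bounds hold with $\delta$ once the width is small enough.\qed

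\section{The Euclidean Problem}\label{app:flat}

Write $\gamma=\gamma_r(\rho)$. For a configuration $Z$ and $c\in\R^r$, let $S(c)$ be the family of points of $Z$ nearest to $c$, with multiplicity.

\begin{lemma}\label{lem:kkt}
For each $x\in\R^r$ there is exactly one pair $(y,c)$ with
\[
x=qy+(1-q)c,\qquad y\in\conv S(c).
\]
The minimizers of $\Psi_x$ are the probability vectors on $S(c)$ with mean $y$, and one of them has at most $r+1$ nonzero entries. With $R=\dist(c,Z)$,
\begin{equation}\label{eq:e}
e_Z(x)=\rho\,(R^2-q|y-c|^2),\qquad R\le\frac{\dist(x,Z)}{1-q}.
\end{equation}
All points of $S(c)$ lie within $(1+2/\rho)\dist(x,Z)$ of $x$.
\end{lemma}

\begin{proof}
Probability vectors with a given bound on the second moment form an $\ell^1$-compact set on which the mean is continuous. So a minimizer exists. The function $\Psi_x$ is a strictly convex function of the mean plus a linear function, so all minimizers have the same mean.

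Let $\lam$ have mean $y$, and put $c=x+(x-y)/\rho$, that is, $x=qy+(1-q)c$. By convexity, $\lam$ is optimal if and only if it is supported on the minimizers of
\[
j\mapsto2(y-x)\cdot z_j+\rho|x-z_j|^2=\rho|z_j-c|^2+\text{const}.
\]
This gives the description of the minimizers and the uniqueness of $(y,c)$. Carath\'eodory's theorem gives a sparse minimizer.

For \eqref{eq:e}, use $|x-y|=(1-q)|y-c|$ and $\sum_j\lambda_j|x-z_j|^2=|x-y|^2+R^2-|y-c|^2$. Also $|x-c|=q|y-c|\le qR$. Hence $R\le\dist(x,Z)+qR$, and $S(c)$ lies within $(1+q)R$ of $x$. Finally, $(1+q)/(1-q)=1+2/\rho$.
\end{proof}

A random configuration is \emph{stationary} if its law is invariant under translations. Its \emph{intensity} is its expected number of points per unit volume. Almost surely its convex hull is $\R^r$, and its \emph{Delaunay cells}, the $r$-dimensional sets $\conv S(c)$, tile $\R^r$ face to face with vertex set $Z$ \citep[Sections~2.4 and~10.2]{schneider}. We say that $Z$ is in \emph{general position} if each such $S(c)$ has exactly $r+1$ points, counted with multiplicity.

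\begin{lemma}\label{lem:stat}
A stationary configuration $Z$ of finite intensity $\zeta$ satisfies $\E e_Z(0)\ge\gamma\zeta^{-2/r}$. Call $Z$ \emph{extremal} if equality holds. If $Z$ is extremal, then almost surely $\Psi_0$ has a unique minimizer and $Z$ is in general position. The minimizer has at most $r+1$ nonzero entries, and exactly $r+1$ with positive probability.
\end{lemma}

\begin{proof}
\emph{The inequality.} Let $b>0$ and let $L$ be a multiple of $b$. Let $\Gamma$ be the union of $b\mathbb Z^r$ and the $L\mathbb Z^r$-periodic extension of $Z\cap[0,L)^r$. Suppose that $x\in[0,L)^r$ is farther than $(1+2/\rho)b\sqrt r$ from the boundary. By Lemma~\ref{lem:kkt}, a minimizer at $x$ for $Z\cup b\mathbb Z^r$ uses only points of $\Gamma$, so $e_\Gamma(x)\le e_Z(x)$. Elsewhere $e_\Gamma=O(b^2)$. Thus
\begin{equation}\label{eq:per}
\E\bar e(\Gamma)\le\E e_Z(0)+O(b^3/L),\qquad\E\zeta(\Gamma)\le\zeta+b^{-r}.
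\end{equation}
The definition of $\gamma$ and Jensen's inequality give $\E\bar e(\Gamma)\ge\gamma(\E\zeta(\Gamma))^{-2/r}$. Let $L\to\infty$ and then $b\to\infty$.

\emph{Uniqueness.} Let $Z$ be extremal. Let the $\xi_j$ be independent of each other and of $Z$, and uniform on the unit ball. The configuration $Z^\eps=(z_j+\eps\xi_j)$ is stationary with intensity $\zeta$. Take $y,c,R$ from Lemma~\ref{lem:kkt} for $Z$ at $x=0$, so that $y=-\rho c$. Expanding \eqref{eq:flat} gives
\[
e_{Z^\eps}(0)\le e_Z(0)+2\rho\eps\,\Xi+(1+\rho)\eps^2,\qquad
\Xi=\min_{\lam\text{ optimal for }Z}\ \sum_j\lambda_j(z_j-c)\cdot\xi_j.
\]
Here $|\Xi|\le R$, which is integrable by \eqref{eq:e}. The inequality already proved gives $\E e_{Z^\eps}(0)\ge\E e_Z(0)$. Letting $\eps\to0$, we obtain $\E\Xi\ge0$.

Given $Z$, each sum in the definition of $\Xi$ has mean zero, so $\E[\Xi\mid Z]\le0$. If $R>0$ and there are two distinct minimizers, their sums differ almost surely, and then $\E[\Xi\mid Z]<0$. The event $R=0$ implies $0\in Z$ and has probability zero. So the minimizer is almost surely unique. By Lemma~\ref{lem:kkt} it has at most $r+1$ nonzero entries.

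\emph{General position.} By stationarity and Fubini's theorem, almost surely $\Psi_x$ has a unique minimizer for almost every $x$. Let $\conv S(c)$ be a Delaunay cell. As $y$ ranges over its interior, $x=qy+(1-q)c$ fills an open set. If $S(c)$ had more than $r+1$ points, each such $y$ would have several representations on $S(c)$, contradicting uniqueness. So $Z$ is in general position, and on this open set the minimizer has exactly $r+1$ nonzero entries. By Fubini's theorem again, this happens at $x=0$ with positive probability.
\end{proof}

\section{Coordinates on Wasserstein Space}\label{app:charts}

For $u\in C_c^\infty(\R^d;\R^r)$, put
\[
a(\nu)=\int u\,d\nu,\qquad A(x)=Du(x)^T\in\R^{d\times r}.
\]
Let $C_u\ge1$ be a Lipschitz constant of $A$ in operator norm. For any coupling $(X,X')$ of $\nu$ and $\nu'$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\big|a(\nu')-a(\nu)-\E[A(X)^T(X'-X)]\big|\le C_u\|X'-X\|^2.
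\end{equation}
Call $u$ \emph{short at $\mu$} if $\|A(X)w\|\le|w|$ for $X\sim\mu$ and all $w\in\R^r$. In that case \eqref{eq:taylor} gives
\begin{equation}\label{eq:short}
|a(\nu)-a(\mu)|\le W(\mu,\nu)+C_uW^2(\mu,\nu)\qquad\text{for every }\nu\in\Pb(\R^d).
\end{equation}
For $0<\eps\le1/2$, an \emph{$\eps$-chart} is a pair $(K,u)$ with the following properties: $K\subset M$ is compact, $\diam K\le\eps/C_u$, $u$ is short at each point of $K$, and $|a(\mu)-a(\mu')|\ge(1-\eps)W(\mu,\mu')$ on $K$. By \eqref{eq:short}, $a$ is then bi-Lipschitz on $K$ with constants $1\pm\eps$. Hence
\begin{equation}\label{eq:vol}
(1-\eps)^r\Hr(E)\le|a(E)|\le(1+\eps)^r\Hr(E)\qquad\text{for Borel }E\subset K.
\end{equation}
A compact subset of a chart is again a chart.

\begin{lemma}\label{lem:atlas}
For every $\eps$, countably many disjoint $\eps$-charts cover $\Hr$-almost all of $M$.
\end{lemma}

\begin{proof}
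We use two published results. By \citet{kirchheim}, for almost every $\theta$ there is a seminorm $N_\theta$ with
\[
W(\varphi(\theta+z),\varphi(\theta))=N_\theta(z)+o(|z|),
\]
and the parameters where $N_\theta$ is undefined or is not a norm have $\Hr$-null image. By \citet[Theorem~8.3.1]{ags}, a Lipschitz curve $(\nu_t)$ in $\Pb(\R^d)$ solves the continuity equation with a velocity field that, for almost every $t$, lies in the $L^2(\nu_t)$-closure of the gradients of test functions and has norm equal to the metric speed.

Let $\mathcal U\subset C_c^\infty(\R^d)$ be a countable $\mathbb Q$-linear subspace whose gradients are uniformly dense among gradients of test functions. For $\psi\in\mathcal U$ the function $\theta\mapsto\int\psi\,d\varphi(\theta)$ is Lipschitz. At almost every $\theta$ all these functions are differentiable, and Taylor's formula bounds their derivatives in direction $z$ by $\|\nabla\psi\|_{L^2(\varphi(\theta))}N_\theta(z)$. The Riesz theorem gives a linear map $v_\theta$ from $\R^r$ into the closure of the gradients such that
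\[
\partial_z\int\psi\,d\varphi(\theta)=\langle\nabla\psi,v_\theta z\rangle_{L^2(\varphi(\theta))}\qquad(\psi\in\mathcal U).
\]
On a line of direction $z$, the vector $v_\theta z$ is therefore the velocity field above. By Fubini's theorem, for almost every $\theta$ we have $\|v_\theta z\|_{L^2(\varphi(\theta))}=N_\theta(z)$ for all rational $z$, and hence for all $z$.

Fix such a $\theta$ at which $N_\theta$ is a norm. Choose $u\in\mathcal U^r$ whose component gradients closely approximate $1-\eps/2$ times an orthonormal basis of the range of $v_\theta$. Then $u$ is short at $\varphi(\theta)$, and $|D(a\circ\varphi)(\theta)z|\ge(1-3\eps/4)N_\theta(z)$ for all $z$. So for some integer $k$, the point $\theta$ belongs to the set $E(u,k)$ of parameters $\theta$ such that $u$ is short at $\varphi(\theta)$ and
\[
|a(\varphi(\theta'))-a(\varphi(\theta))|\ge(1-\eps)W(\varphi(\theta'),\varphi(\theta))\qquad\text{whenever }|\theta'-\theta|<1/k.
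\]
Each $E(u,k)$ is closed, and its compact subsets of sufficiently small diameter are mapped by $\varphi$ onto $\eps$-charts. Thus countably many charts cover almost all of $M$. Make them disjoint and use inner regularity of the finite measure $\Hr|_M$.
\end{proof}

Let $u$ be short at $\mu$, and let $C_us\le\eta\le1$. Call $\nu$ \emph{$(s,\eta)$-tangent} at $\mu$ if
\[
W(\mu,\nu)\le s\qquad\text{and}\qquad W^2(\mu,\nu)\le|a(\nu)-a(\mu)|^2+\eta s^2.
\]
If $(K,u)$ is an $\eps$-chart and $C_us\le2\eps$, then every point of $K$ within $s$ of $\mu\in K$ is $(s,2\eps)$-tangent at $\mu$. In the next lemma, $C$ denotes an absolute constant.

\begin{lemma}\label{lem:compare}
Let $u$ be short at $\mu$, and let $B$ be any barycenter of $(\D,\lam)$. Put $w_j=a(\D_j)-a(\mu)$, $\bar w=\sum_j\lambda_jw_j$ and $U=\sum_j\lambda_jW^2(\mu,\D_j)$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item $|\bar w|\le W(\mu,B)+C_u\big(W^2(\mu,B)+U\big)$.
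\item If $\nu$ is $(s,\eta)$-tangent at $\mu$, $w=a(\nu)-a(\mu)$, and $(X,X')$ is an optimal coupling of $\mu$ and $\nu$, then $\|X'-X-A(X)w\|^2\le5\eta s^2$.
\item If every $\D_j$ with $\lambda_j>0$ is $(s,\eta)$-tangent at $\mu$, then $W(\mu,B)\le|\bar w|+C\eta^{1/4}s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Discard the atoms of zero weight. Take $Y=\sum_j\lambda_jX_j\sim B$ as in \eqref{eq:mm}, and put $V=\sum_j\lambda_j\|X_j-Y\|^2$. Since $B$ is a barycenter, $V\le U$.

(a) Apply \eqref{eq:taylor} to $(Y,X_j)$ and average over $j$. The linear terms cancel, so $|\sum_j\lambda_ja(\D_j)-a(B)|\le C_uV$. Now apply \eqref{eq:short} to $B$.

(b) By \eqref{eq:short}, $|w|\le2s$. By \eqref{eq:taylor} and shortness, the squared norm is at most
\[
W^2(\mu,\nu)-2|w|^2+2|w|C_us^2+|w|^2\le5\eta s^2.
\]

(c) Glue optimal couplings $(X,X_j')$ of $\mu$ and $\D_j$, and put $\sigma^2=\sum_j\lambda_j|w_j-\bar w|^2$. Comparing $B$ with the law of $\sum_k\lambda_kX_k'$ and using (b), we get
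\[
V\le\sum_j\lambda_j\Big\|X_j'-\sum_k\lambda_kX_k'\Big\|^2\le\sigma^2+C\eta^{1/2}s^2.
\]
For every $w\in\R^r$ we have $\|A(X_j)w\|=\|A(X_j')w\|\le(1+\eta)|w|$, because $C_us\le\eta$. Applying \eqref{eq:taylor} to $(X_j,Y)$, and using $\sum_j\lambda_j(w_j-\bar w)=0$ and $V\le s^2$, gives
\[
\sum_j\lambda_j(w_j-\bar w)\cdot\E[A(X_j)^T(X_j-Y)]\ge\sigma^2-4\eta s^2.
\]
Together these estimates yield
\[
\sum_j\lambda_j\|X_j-Y-A(X_j)(w_j-\bar w)\|^2\le V-2\sigma^2+8\eta s^2+(1+\eta)^2\sigma^2\le C\eta^{1/2}s^2.
\]
So for some $j$, the vector $Y$ is within $C\eta^{1/4}s$ in $L^2$ of $[X_j-A(X_j)w_j]+A(X_j)\bar w$. The bracket has the same law as $X_j'-A(X_j')w_j$. By (b) and the Lipschitz bound on $A$, that vector is within $C\eta^{1/2}s$ of $X$. The remaining term has norm at most $(1+\eta)|\bar w|$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

For a given dictionary, let $\lsp(\mu)$ be the infimum, over weights with at most $r+1$ nonzero entries, of the loss under the least favorable choice of barycenter. For a fixed code, $\sqrt\ell$ is $\sqrt{1+\rho}$-Lipschitz in $\mu$ by Minkowski's inequality. Hence so is $\sqrt{\lsp}$. Moreover, for every code,
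\begin{equation}\label{eq:dom}
\lsp(\mu)\le(1+\rho)\min_jW^2(\mu,\D_j)\le(1+1/\rho)\,\ell(\mu;\D,\lam).
\end{equation}

\textbf{Step 1: Upper bound.} Fix a periodic set $\Gamma$ of density one and $\beta\in(0,1/4)$, and then take $\eps$ small. Since $\varphi$ is Lipschitz, there are $\lfloor\beta m\rfloor$ points of $M$ with covering radius at most $C_\beta h$. Put them in the dictionary, so that $\lsp\le(1+\rho)C_\beta^2h^2$ on $M$.

By Lemma~\ref{lem:atlas} and inner regularity, there are finitely many disjoint $\eps$-charts $(K_l,u_l)$ of total $P$-measure at least $1-\eps$, and numbers $f_l>0$, such that $f_l\le f\le(1+\beta)f_l$ on $K_l$. Put
\[
\zeta_l=(1-2\beta)f_l^{r/(r+2)}/I,\qquad h_l=\zeta_l^{-1/r}h.
\]
For each $z\in h_l\Gamma$ within $\eps h_l$ of $a_l(K_l)$, add an atom in $K_l$ whose coordinate is within $\eps h_l$ of $z$. The sets $a_l(K_l)$ are compact, so by \eqref{eq:vol} the number of atoms added is at most
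\[
m\sum_l\zeta_l|a_l(K_l)|+o(m)\le(1+\eps)^r(1-2\beta)m+o(m).
\]
This is less than $(1-\beta)m$ for small $\eps$ and large $m$. Repeat atoms to reach exactly $m$.

For $P$-almost every $\mu\in K_l$, the point $x=a_l(\mu)$ is a Lebesgue density point of $a_l(K_l)$. By Lemma~\ref{lem:kkt}, there is an $(r+1)$-sparse minimizer for $h_l\Gamma$ at $x$, and it uses points within $C_\Gamma h_l$ of $x$. Here $C_\Gamma$ denotes a constant depending only on $\Gamma$ and $\rho$. By the density property, all these points have received atoms once $m$ is large. Those atoms are $(C_\Gamma h_l,2\eps)$-tangent at $\mu$, and Lemma~\ref{lem:compare}(c) gives
\[
\lsp(\mu)\le h_l^2\big(e_\Gamma(x/h_l)+C_\Gamma\eps^{1/4}\big).
\]
The set of $\mu\in K_l$ where this fails has measure tending to zero, and $\lsp/h^2$ is bounded. The coordinate $x$ has an integrable density, against which $e_\Gamma(x/h_l)$ averages to $\bar e(\Gamma)$ in the limit. Therefore
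\[
\limsup h^{-2}\!\int\lsp\,dP\le\big(\bar e(\Gamma)+C_\Gamma\eps^{1/4}\big)\sum_lP(K_l)\zeta_l^{-2/r}+(1+\rho)C_\beta^2\eps.
\]
The sum is at most $(1+\beta)(1-2\beta)^{-2/r}I^{1+2/r}$. By \textbf{A2}, the Lipschitz bound and boundedness, $\frac1n\sum_i\lsp(\mu_i)=\int\lsp dP+o(h^2)$. Let $\eps\to0$, then $\beta\to0$, and optimize over $\Gamma$. We obtain
\begin{equation}\label{eq:upper}
\limsup h^{-2}\inf\F\le\gamma I^{1+2/r}.
\end{equation}

\textbf{Step 2: The dictionary seen from a random data point.} For each integer $k\ge2$, choose finitely many disjoint $(1/k)$-charts $(K_l,u_l)$ of total $P$-measure at least $1-1/k$. Choose $\delta>0$ such that $\delta C_{u_l}\le1/k$ for all $l$ and the $\delta$-neighborhoods of the $K_l$ are disjoint. Fix a point $o_l\in K_l$. Let $g_l$ be the density of $(a_l)_\#(P|_{K_l})$, taken to vanish outside $a_l(K_l)$. By continuity of translations in $L^1$, we can let $k=k(m)\to\infty$ so slowly that
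\begin{equation}\label{eq:slow}
h/\delta\to0,\qquad\sup_{|v|\le k}\ \sum_l\|g_l(\cdot+hv)-g_l\|_{L^1}\to0.
\end{equation}
In particular $h\max_lC_{u_l}\to0$.

Let $(\D,\Lam)$ be asymptotically optimal, and let $(\mu,i)$ be as in \textbf{A2}. Write $\lam=\lam_i$, and let $B$ be the barycenter chosen for this code. Let $J\subset\{1,\dots,m\}$ be any deterministic index sets such that
\begin{equation}\label{eq:J}
\sum_{j\notin J}\lambda_j\to0\quad\text{in probability}.
\end{equation}
Except at the end of Step 6, we take $J=\{1,\dots,m\}$. When $\mu\in K_l$, put $x=a_l(\mu)$ and $z_j=(a_l(\D_j)-x)/h$, and define
\[
\omega_m=o_l,\quad p_m=g_l(x),\quad
Z_m=\sum_{\substack{j\in J\\ \dist(\D_j,K_l)<\delta}}\delta_{z_j},\quad
\alpha_m=\sum_{\substack{j\in J\\ W(\mu,\D_j)<\delta}}\lambda_j\delta_{z_j}.
\]
When $\mu$ lies in no chart, put $\omega_m=\mu$, $p_m=1$ and $Z_m=\alpha_m=0$. Finally, let
\[
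T_m=h^{-2}\ell(\mu_i;\D,\lam),\qquad U_m=\sum_j\lambda_jW^2(\mu,\D_j).
\]

We check tightness. By \eqref{eq:vol}, both $W(\omega_m,\mu)$ and $p_m-f(\mu)$ tend to zero in probability. By \eqref{eq:upper}, $\E T_m=h^{-2}\F(\D,\Lam)$ is bounded. So by \textbf{A2}, $U_m/h^2$ is bounded in probability. Markov's inequality, \eqref{eq:slow} and \eqref{eq:J} show that the mass of $\alpha_m$ tends to one in probability. By \eqref{eq:short},
\begin{equation}\label{eq:zj}
|z_j|\le(1+1/k)\,W(\mu,\D_j)/h\qquad\text{if }W(\mu,\D_j)<\delta,
\end{equation}
so the second moment of $\alpha_m$ is bounded in probability. Let $Q\subset\R^r$ be bounded and open, and let $w\ge0$ be a bounded Lipschitz function on $\Pb(\R^d)$. Each atom belongs to the neighborhood of at most one chart, and the set of $x$ for which $z_j\in Q$ has volume $h^r|Q|=|Q|/m$. Hence
\begin{equation}\label{eq:count}
\E\Big[\frac{w(\omega_m)Z_m(Q)}{p_m}\Big]\le\frac{|Q|}m\sum_{j\in J}w(\D_j)+o(1).
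\end{equation}
This bound does not use \eqref{eq:J}. With $w=1$ it shows that $Z_m(Q)$ is bounded in probability.

Give counting measures the vague topology and finite measures the weak topology. By the Prokhorov, Skorokhod and transfer theorems \citep{kallenberg}, every subsequence has a further subsequence along which the pairs $(\mu,i)$ can be realized on one probability space so that, almost surely,
\begin{equation}\label{eq:limit}
(\omega_m,p_m,Z_m,\alpha_m,T_m)\to(\omega,f(\omega),Z,\alpha,T),\qquad W(\mu,\mu_i)/h\to0.
\end{equation}
Here $\omega\sim P$, and $\alpha$ is a probability measure carried by the configuration $Z$. It suffices to prove each assertion along such subsequences.

\emph{The limit is stationary.} Let $\Theta(\omega,p,Z)$ be bounded and continuous, uniformly Lipschitz in $p$, and zero for large $p$. Write $Z_l^x$ for the counting measure seen from $x\in\R^r$ in chart $l$. Translating it by $-v$ gives $Z_l^{x+hv}$. The contribution of chart $l$ to $\E\Theta(\omega_m,p_m,Z_m-v)$ is therefore
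\[
\int\Theta\big(o_l,g_l(x-hv),Z_l^x\big)\,g_l(x-hv)\,dx.
\]
The function $p\,\Theta$ is uniformly Lipschitz in $p$. So by \eqref{eq:slow}, the total differs by $o(1)$ from its value at $v=0$. Thus $(\omega,Z-v)$ and $(\omega,Z)$ have the same law. Using a countable dense set of $v$, we see that $Z$ is stationary conditionally on $\omega$. Let $\zeta(\omega)$ be its conditional intensity. Fatou's lemma and \eqref{eq:count} give
\begin{equation}\label{eq:intensity}
\E\Big[\frac{w(\omega)\zeta(\omega)}{f(\omega)}\Big]\le\liminf\frac1m\sum_{j\in J}w(\D_j).
\end{equation}

\emph{The loss does not increase in the limit.} By \eqref{eq:limit}, almost surely
\begin{equation}\label{eq:T}
h^{-2}W^2(\mu,B)+\rho h^{-2}U_m\to T<\infty.
\end{equation}
By \eqref{eq:zj}, $\int|z|^2d\alpha\le\liminf U_m/h^2$, and the first moments of $\alpha_m$ converge to that of $\alpha$. The atoms omitted from $\alpha_m$ contribute $o(1)$ to $\sum_j\lambda_j|z_j|$. Indeed, those with $W(\mu,\D_j)\ge\delta$ contribute at most $2U_m/(\delta h)$ by \eqref{eq:short}. The others have vanishing total weight and bounded second moment, so the Cauchy--Schwarz inequality applies. Lemma~\ref{lem:compare}(a) now gives
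\begin{equation}\label{eq:mean}
\Big|\int z\,d\alpha\Big|\le\liminf W(\mu,B)/h.
\end{equation}
Regard $\alpha$ as a probability vector on $Z$, splitting its mass arbitrarily among repeated points. We have shown that $e_Z(0)\le\Psi_0(\alpha)\le T$.

\textbf{Step 3: Lower bound, and proof of (a).} Write $f$ and $\zeta$ for $f(\omega)$ and $\zeta(\omega)$. H\"older's inequality gives
\[
I=\E f^{-2/(r+2)}\le\big(\E[\zeta/f]\big)^{2/(r+2)}\big(\E\zeta^{-2/r}\big)^{r/(r+2)}.
\]
Apply Fatou's lemma, then Lemma~\ref{lem:stat} conditionally on $\omega$, and then \eqref{eq:intensity} with $w=1$:
\begin{align*}
\liminf\E T_m&\ge\E T\ge\E e_Z(0)\ge\gamma\,\E\zeta^{-2/r}\ge\gamma I^{1+2/r}\big(\E[\zeta/f]\big)^{-2/r}\\
&\ge\gamma I^{1+2/r}\big(\liminf|J|/m\big)^{-2/r}\ge\gamma I^{1+2/r}.
\end{align*}
Together with \eqref{eq:upper}, this proves (a) and shows that every inequality in the chain is an equality. We record the consequences.
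\begin{enumerate}[label=(E\arabic*),itemsep=1pt]
\item $T=\Psi_0(\alpha)=e_Z(0)$ almost surely, and $T_m\to T$ in $L^1$ by Scheff\'e's lemma.
\item Conditionally on $\omega$, the configuration $Z$ is extremal.
\item $\zeta=f^{r/(r+2)}/I$ almost surely, by equality in H\"older's inequality and $\E[\zeta/f]=1$.
\item Any index sets satisfying \eqref{eq:J} have $|J|/m\to1$.
\end{enumerate}

\textbf{Step 4: Proof of (c) and (e).} By (E1), (E2) and Lemma~\ref{lem:stat}, $\alpha$ is almost surely the unique minimizer of $\Psi_0$. It is carried by at most $r+1$ points. None of them is repeated in $Z$, since mass could otherwise be moved between the copies. So for large $m$, exactly one point $z_j$ of $Z_m$ lies near each such point $z$, and $\lambda_j\to\alpha(\{z\})$. Call the corresponding atoms \emph{active}. Their total weight tends to one.

Given $\Lam'$ as in (c), include its versions of $\alpha_m$ and $T_m$ in \eqref{eq:limit}. The measure $Z_m$ is the same for both, so both codes converge to the same minimizer. Hence $\|\lam_i-\lam_i'\|_1\to0$ almost surely. Taking expectations proves (c).

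If (e) failed, some subsequence of solutions with $r$-sparse codes would be asymptotically optimal. Its limit $\alpha$ would be carried by at most $r$ points almost surely, contradicting Lemma~\ref{lem:stat}.

\textbf{Step 5: Proof of (d).} By (E1), the left side of \eqref{eq:T} tends to
\[
\Big|\int z\,d\alpha\Big|^2+\rho\sum_z\alpha(\{z\})|z|^2.
\]
By \eqref{eq:mean} and \eqref{eq:zj}, each of these finitely many terms is at most the lower limit of the corresponding term in \eqref{eq:T}. The other terms in \eqref{eq:T} are nonnegative. So the terms converge one by one, and
\[
h^{-2}W^2(\mu,\D_j)-|z_j|^2\to0\qquad\text{for each active atom}.
\]
Thus, almost surely, the active atoms are $(O(h),o(1))$-tangent at $\mu$. Give them the weights $\alpha(\{z\})$. Lemma~\ref{lem:compare}(c) yields $\limsup h^{-2}\lsp(\mu)\le T$, and by \eqref{eq:limit} the same holds for $\mu_i$. By \eqref{eq:dom} and (E1), $h^{-2}\lsp(\mu_i)$ is uniformly integrable. Hence
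\[
\limsup h^{-2}\,\frac1n\sum_i\lsp(\mu_i)\le\E T=\gamma I^{1+2/r}.
\]
Choosing each $\lam_i'$ to attain $\lsp(\mu_i)$ within $h^3$ proves (d).

\textbf{Step 6: Proof of (b).} By (E3), the left side of \eqref{eq:intensity} equals $I^{-1}\int_Mwf^{r/(r+2)}d\Hr$. Applying \eqref{eq:intensity} to both $w$ and $\sup w-w$ gives the weak convergence.

For fixed $v$, the probability that $\mu$ lies in some $K_l$ while $x+hv\notin a_l(K_l)$ is at most $\sum_l\|g_l(\cdot+hv)-g_l\|_{L^1}$, which tends to zero. Using finite nets of vectors $v$, we get for every $R$ that
\[
\sup_{|v|\le R}\dist\big(x+hv,a_l(K_l)\big)=o(h)\quad\text{in probability}.
\]
So for each active atom $\D_j$ there is $\mu'\in K_l$ with $|a_l(\mu')-a_l(\D_j)|=o(h)$ in probability. Both $\mu'$ and $\D_j$ are $(O(h),o(1))$-tangent at $\mu$. Glue their optimal couplings with $\mu$. Lemma~\ref{lem:compare}(b) and shortness give $W(\mu',\D_j)=o(h)$ in probability. It follows that for every $\tau>0$ the sets
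\begin{equation}\label{eq:Jtau}
J_\tau=\Big\{j:\dist\Big(\D_j,\bigcup_lK_l\Big)\le\tau h\Big\}
\end{equation}
satisfy \eqref{eq:J}. Repeating Steps 2 and 3 with $J=J_\tau$, we obtain $|J_\tau|/m\to1$ from (E4).\qed

\section{Proof of Theorem \ref{thm:hex}}\label{app:hex}

\textbf{The Constant:} Let $\Gamma\subset\R^2$ be periodic. Triangulate its Delaunay cells periodically; any added edge has a dual Voronoi edge of length zero. By Lemma~\ref{lem:kkt}, the sets $q\sigma+(1-q)\sigma^*$ tile the plane up to a null set, where $\sigma$ ranges over Delaunay faces and $\sigma^*$ is the dual Voronoi face. The two faces are orthogonal. So if $\dim\sigma=k$, the map $(y,c)\mapsto qy+(1-q)c$ on $\sigma\times\sigma^*$ has Jacobian $q^k(1-q)^{2-k}$.

Consider a Delaunay edge of length $2t$. Its dual is an interval $[\beta_-,\beta_+]$ of the perpendicular bisector, where $\beta$ is the signed distance from the midpoint of the edge. Define the following sums over edges, per unit area:
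\[
S_1=\sum t^3(\beta_+-\beta_-),\qquad S_2=\sum t\int_{\beta_-}^{\beta_+}\beta^2\,d\beta.
\]
With $R=\dist(c,\Gamma)$, the integrals over all $\sigma\times\sigma^*$ with $\dim\sigma=k$ are, per unit area,
\[
\begin{array}{c|ccc}
 & k=0 & k=1 & k=2\\\hline
\int R^2 & (S_1+S_2)/2 & 2S_1+2S_2 & S_1+3S_2\\[2pt]
\int|y-c|^2 & (S_1+S_2)/2 & \frac23S_1+2S_2 & \frac16S_1+\frac32S_2
\end{array}
\]
For $k=0$, split each Voronoi cell into cones over its edges. Each edge gives two cones, and each cone contributes $\frac t4\int(t^2+\beta^2)d\beta$. For $k=1$, integrate $R^2=t^2+\beta^2$ and $|y-c|^2=s^2+\beta^2$ over $|s|\le t$ and $\beta\in[\beta_-,\beta_+]$. For $k=2$, let $v=(y-c)\cdot\mathbf n$ on a side of a triangle $\sigma$, where $\mathbf n$ is the outer normal. Summing over the three sides, the divergence theorem gives
\[
|\sigma|R^2=\sum tv(t^2+v^2),\qquad\int_\sigma|y-c|^2dy=\sum\Big(\frac{t^3v}6+\frac{tv^3}2\Big).
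\]
The two triangles on an edge have $v=\beta_+$ and $v=-\beta_-$. This gives the last column.

Let $E_0=(S_1+S_2)/2$, which is the mean of $\dist^2(\cdot,\Gamma)$. Let $E_2=\frac56S_1+\frac32S_2$, which is the mean of $R^2-|y-c|^2$ over the triangles. Inserting the table in \eqref{eq:e} gives
\begin{equation}\label{eq:mix}
\frac{\bar e(\Gamma)}\rho=\Big(\frac{1+q}2-\frac{q^2}6\Big)S_1+\Big(\frac{1+q}2+\frac{q^2}2\Big)S_2=(1-q)(1+2q)E_0+q^2E_2.
\end{equation}
Both coefficients on the right are positive.

The theorem of \citet{fejes} gives $E_0\ge5/(18\sqrt3\,\zeta(\Gamma))$, with equality for a triangular lattice. On a triangle with sides $s_{jk}$ and barycentric coordinates $\lambda_j$, we have $R^2-|y-c|^2=\sum_{j<k}\lambda_j\lambda_ks_{jk}^2$, whose mean is $\frac1{12}\sum_{j<k}s_{jk}^2$. By Weitzenb\"ock's inequality, the \emph{defect}
\[
\kappa(\sigma)=\tfrac1{12}\sum_{j<k}s_{jk}^2-|\sigma|/\sqrt3
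\]
is nonnegative, and it vanishes only for equilateral triangles. By Euler's formula there are $2\zeta(\Gamma)$ triangles per unit area. The Cauchy--Schwarz inequality therefore gives $E_2\ge1/(2\sqrt3\,\zeta(\Gamma))+\bar\kappa(\Gamma)$, where $\bar\kappa$ is the area-weighted mean defect. By \eqref{eq:mix},
\begin{equation}\label{eq:defect}
\bar e(\Gamma)\ge\frac{\rho(5+5q-q^2)}{18\sqrt3\,\zeta(\Gamma)}+\rho q^2\bar\kappa(\Gamma),
\end{equation}
with equality for a triangular lattice. This proves the formula for $\gamma_2(\rho)$.

\textbf{Extremal Configurations:} Let $Z$ be extremal with intensity $\zeta$, and let $\Gamma$ be its periodization from the proof of Lemma~\ref{lem:stat}. By \eqref{eq:per}, \eqref{eq:defect} and Jensen's inequality, $\E\bar\kappa(\Gamma)\to0$ as $L\to\infty$ and then $b\to\infty$.

By Lemma~\ref{lem:stat}, the Delaunay cells of $Z$ are triangles and $Z$ has no repeated points. Take $x$ uniform in $[0,L)^2$ and independent of $Z$. By stationarity, the shape and size of the triangle of $Z$ containing $x$ have a fixed law and are independent of $x$. With probability tending to one, its circumscribed disk lies inside the square and misses $b\mathbb Z^2$, so that it is also a triangle of $\Gamma$. Its defect must therefore vanish almost surely. Hence all triangles of $Z$ are equilateral, and $Z$ is a triangular lattice.

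Let $\zeta_Z$ be the density of this random lattice. Averaging over large squares and using Fatou's lemma gives $\E\zeta_Z\le\zeta$ and $\gamma\E[1/\zeta_Z]\le\E e_Z(0)=\gamma/\zeta$. Equality in Jensen's inequality then forces $\zeta_Z=\zeta$ almost surely.

\textbf{Return to Wasserstein Space:} By (E2) and (E3), the limit $Z$ in \eqref{eq:limit} is a triangular lattice of density $f(\omega)^{1/2}/I$. Also $f(\mu)-f(\omega)\to0$ in probability, since both are asymptotic to $p_m$.

Choose $\tau_m\to0$ so slowly that the sets \eqref{eq:Jtau} satisfy $|J_{\tau_m}|/m\to1$. Apply \eqref{eq:count} with $w=1$ to the complement of $J_{\tau_m}$. With probability tending to one, every point of $Z_m$ of norm less than $2R$ then comes from an atom within $\tau_mh$ of the chart $K_l$ containing $\mu$. By \eqref{eq:zj}, these atoms include all those with $W(\mu,\D_j)\le Rh$. For them, \eqref{eq:short} and the bi-Lipschitz bounds on $K_l$ give
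\[
W(\mu,\D_j)=h|z_j|+o(h),\qquad W(\D_j,\D_k)=h|z_j-z_k|+o(h).
\]
Since $Z_m\to Z$ vaguely and $Z$ has no repeated points, on bounded sets the points $z_j$ are eventually matched one to one with the points of $Z$, at distances tending to zero. Dilating $Z$ by a factor $1+o(1)$, so that its density is $f(\mu)^{1/2}/I$, gives the required lattice and injection.\qed

\end{document}
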